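\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\inn}{{\rm int\,}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On price wars in Stackelberg markets with costs of change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper concerns the evolution of a single-commodity market with one Leader and
several myopic Cournot Followers, in which changes of production are charged
proportionally. The Followers who pay such costs are assumed to treat productions as
strategic substitutes. Under constant data, a myopic Leader who stays put when
indifferent brings the market to rest within two periods. Under smoothly drifting data
with a regular Stackelberg path, costs of change of order $\eps\to0$ and periods of length
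$\tau=o(\sqrt\eps)$, these Followers reduce their productions only all at once, in
``price wars''. If one of them shrinks along the path, the wars have size of order
$\eps^{1/2}$ and their number is of order $\eps^{-1/2}$. Under analogous assumptions and
with fixed costs of change, a far-sighted Leader with sufficient capacity wages of order
$\tau^{-1/3}$ wars as $\tau\to0$. All leading constants are computed. An academic example
shows that arbitrarily small costs of change can triple the total change of a firm's
production.
\end{abstract}

\section{Introduction}
Suppose that the firms in an oligopolistic market revise their productions period after
period, as input prices and demand move, and that they pay for a revision in proportion
to its size. Such {\em costs of change} were analyzed by Fl{\aa}m \cite{Fl}. Outrata and
Valdman \cite{OV} built them into the market from \cite{MSS} and obtained two
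discrete-time evolutions. In the first one each period ends in a Cournot-Nash
equilibrium, which they show to be a Lipschitzian function of the data. In the second
one a Leader, in the sense of \cite{SSM}, solves in each period a {\em mathematical
program with equilibrium constraints} (MPEC) whose lower level is the game of the
Followers. They computed three periods of each evolution and pointed out a resemblance
to {\em rate-independent processes} \cite{MR}. The later work on this model known to us
concerns the numerical solution of the problem arising in one period, see \cite{GOV} and
\cite{GKO}. We ask what the Stackelberg evolution looks like over many periods. Do costs
of change calm such a market?

They can do the opposite. A Follower who pays $\beta_i$ per unit of change behaves, while
expanding, as if his marginal cost were higher by $\beta_i$ and, while shrinking, as if it
were lower by $\beta_i$. The Leader prefers the former rival. The {\em proportional} cost
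of a Follower thus acts on the Leader as a {\em fixed} cost, due in each period in which
this Follower shrinks by any amount. So the Leader gives way for some time, in order that
no such rival has to shrink, and then floods the market for one period. For smooth data,
strategic substitutes and a regular Stackelberg path we determine the frequency of these
{\em price wars} asymptotically, both for the myopic Leader of \cite{OV} (small costs of
change, short periods) and for a Leader with sufficient capacity who optimizes over the
whole horizon (fixed costs of change, short periods).

Price wars are usually explained by collusion under imperfect monitoring \cite{GP} or by
alternating price commitments \cite{MT}. Closer to our setting, Schipper \cite{Sch} found
that it can be optimal to cycle against a Cournot rival who replies to the output of the
{\em previous} period. Our Followers reply without delay, and the cycles disappear when
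the costs of change are zero. For a single decision maker, conditions for monotone
adjustment are given in \cite{DQS}. The exponents $1/2$ and $1/3$ are familiar from models
in which a fixed cost is postulated, cf.\ \cite{Ma}, \cite{Mu}, \cite{SW}, and a similar
balance determines the sawtooth minimizers in \cite{AM}. Here the fixed cost has to be
derived from the lower-level equilibrium, and one has to show that the Leader does not
profit from attacking his rivals separately. The problem of the far-sighted Leader is a
discrete-time control problem with hysteresis, related to those for which necessary
optimality conditions are derived in \cite{CHHM}; we obtain the asymptotics of its global
solutions.

The paper is organized in the following way. Section 2 introduces the market and
describes the response of the Followers. Section 3 is devoted to the myopic Leader, first
under constant and then under drifting data. The far-sighted Leader is treated in
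Section 4, and in Section 5 all constants are evaluated in an academic example.

Concerning notation, primes denote derivatives with respect to the quantity and dots
those with respect to time. Further, $N_B$ is the normal cone mapping of a convex set $B$,
$s_+=\max\{s,0\}$, and $|J|$ is the length of an interval $J$. The symbols $O(\cdot)$ and
$o(\cdot)$ are uniform with respect to time and to the trajectories under consideration.

\section{Background: The market and the response of the Followers}
Firms $i=1,\dots,l$ produce quantities $x_i\in A_i$ of one commodity, and Firm 1 is the
Leader. Put $A=A_1\times\dots\times A_l$ and $T(x)=\sum_i x_i$. At time $t\in[0,1]$, given
the previous profile $a\in A$, the $i$th firm has the total costs
\[
f_i(t,x)+\beta_i|x_i-a_i|,\qquad f_i(t,x)=c_i(t,x_i)-x_i\,\pi(t,T(x)),
\]
where $c_i$ are the production costs, $\pi$ is the inverse demand function and
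$\beta_i\ge0$. We write $\beta=(\beta_2,\dots,\beta_l)$. The Followers from
$I=\{i\ge2\,|\,\beta_i>0\}$ are called {\em inert}. Throughout the paper $I\neq\emptyset$
and the following assumptions are in force.
\begin{enumerate}
\item[(S1)] $c_i$ is $C^4$ near $[0,1]\times A_i$ and convex in the second variable.
\item[(S2)] $\pi$ is $C^4$ near $[0,1]\times(0,\infty)$, $\pi'<0$, and $T\pi(t,T)$ is
concave in $T$.
\item[(S3)] The sets $A_i\subset\mathbb R_+$ are compact intervals and $\min A_1>0$.
\item[(S4)] $\pi'(t,T(x))+x_i\pi''(t,T(x))<0$ for all $i\in I$, $t\in[0,1]$ and $x\in A$.
\end{enumerate}
The first three are somewhat stronger versions of the assumptions in \cite{OV}, and (S4)
is the usual condition of strategic substitutes. For $i\ge2$ define
\[
G_i(t,y,T)=c_i'(t,y)-\pi(t,T)-y\pi'(t,T),\qquad F_i(t,x)=G_i(t,x_i,T(x)),
\]
so that $F_i=\partial f_i/\partial x_i$. By (S1) and (S2),
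\begin{equation}\label{eq-G}
\partial_yG_i=c_i''-\pi'\ge-\pi'>0,\qquad
\partial_TG_i=-\pi'-y\pi''\ge-\pi'\,(1-2y/T).
\end{equation}
In particular, $f_i$ is convex in $x_i$. The inequality in (S4) holds whenever $\pi$ is
concave in $T$ or $x_i<T(x)/2$. Integrating along the segment joining $x,y\in A$, we get
for $i\in I$
\begin{equation}\label{eq-M}
x_i\le y_i,\ T(x)\le T(y)\quad\Longrightarrow\quad F_i(t,x)\le F_i(t,y),
\end{equation}
and the last inequality is strict unless $x_i=y_i$ and $T(x)=T(y)$.

As is classical in Cournot theory (\cite{SY}, \cite{MSS}), we parametrize the responses by
the total production. For $i\ge2$ let $X_i(t,T,z_i)$ be the unique solution $y$ of
$z_i\in G_i(t,y,T)+N_{A_i}(y)$. By \eqref{eq-G}, $X_i$ is locally Lipschitzian,
nondecreasing in $z_i$, and $C^3$ where its value lies in $\inn A_i$. Put
\[
L_i(t,T)=X_i(t,T,-\beta_i),\qquad U_i(t,T)=X_i(t,T,\beta_i),
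\]
and let $P_i(t,T,a_i)$ be the projection of $a_i$ onto $[L_i(t,T),U_i(t,T)]$. This is one
step of a play operator \cite{BS}. Distinguishing the cases $x_i>a_i$, $x_i<a_i$ and
$x_i=a_i$, one sees that the optimality condition of the $i$th Follower amounts to
$x_i=P_i(t,T(x),a_i)$. Hence all profiles that can occur at time $t$ belong to
\[
\mathcal S(t)=\{x\in A\,|\,L_i(t,T(x))\le x_i\le U_i(t,T(x)),\ i=2,\dots,l\}.
\]
For $x\in\mathcal S(t)$ the definition of $U_i=U_i(t,T(x))$ yields, with $F_i=F_i(t,x)$,
\begin{equation}\label{eq-U}
x_i<U_i\Rightarrow F_i<\beta_i,\qquad
x_i>\min A_i\Rightarrow F_i\le\beta_i,\qquad
x_i=U_i<\max A_i\Rightarrow F_i\ge\beta_i .
\end{equation}
The uniqueness part of the next statement corresponds to \cite[Theorem 3]{OV}.

\begin{lemma}\label{Lem.1}
Let $\Xi(t,T,a)=T-\sum_{i\ge2}P_i(t,T,a_i)$ and $\xi\in A_1$. The function
$\Xi(t,\cdot,a)-\xi$ has exactly one zero, is negative to the left and positive to the
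right of it. Consequently, there is exactly one profile $Z(t,a,\xi)\in A$ in which the
Leader produces $\xi$ and the Followers are in equilibrium. The mapping $Z$ is continuous
and $Z(t,a,\xi)=Z^0(t,\xi)+O(\|\beta\|)$ as $\beta\to0$, where $Z^0$ corresponds to
$\beta=0$.
\end{lemma}

\begin{proof}
We omit $t$ and $a$. For almost all $T$ the derivative of $P_i$ equals either $0$ or
$-\partial_TG_i/\partial_yG_i$, and so it is at most $(2P_i/T-1)_+$ by \eqref{eq-G}. If
$\Xi(T)>0$, then at most one $P_i$ exceeds $T/2$, whence
$\Xi'\ge\min\{1,2-2\max_iP_i/T\}\ge\Xi/T$. It follows that
\begin{equation}\label{eq-Xi}
\Xi(T)-\Xi(T_0)\ge(T-T_0)\,\Xi(T_0)/T_0\qquad\mbox{if }T\ge T_0\mbox{ and }\Xi(T_0)>0 .
\end{equation}
Since $T-\sum_{i\ge2}\max A_i\le\Xi(T)\le T$, this proves the first two assertions. The
mapping $Z$ is continuous because its graph is compact. Finally, the zeros lie in a fixed
compact subinterval of $(0,\infty)$, on which $P_i=X_i(t,T,0)+O(\|\beta\|)$. The estimate
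thus follows from \eqref{eq-Xi}, applied with $\beta=0$.
\end{proof}

Let $1/\tau$ be an integer and $t_k=k\tau$. A {\em trajectory} is a sequence with $x^0\in A$
and $x^k=Z(t_k,x^{k-1},x_1^k)$, $k=1,\dots,1/\tau$. We write $T^k=T(x^k)$.

\begin{definition}
A Follower $i$ {\em cuts} in period $k$ if $x_i^k<x_i^{k-1}$. A period is {\em peaceful}
if no inert Follower cuts in it, and it is a {\em price war} if all of them do. By $n(J)$
we denote the number of price wars with $t_k\in J$.
\end{definition}

If Follower $i$ cuts in period $k$, then $x_i^k=U_i(t_k,T^k)$ and, by \eqref{eq-U},
$F_i(t_k,x^k)\ge\beta_i$.

It remains to introduce the path with which the trajectories will be compared. Let
$a^{\min}$ and $a^{\max}$ be the least and the greatest element of $A$. For $a=a^{\min}$
one has $P_i=L_i$, and so
\begin{equation}\label{eq-P}
\mbox{minimize }\ f_1(t,Z(t,a^{\min},\xi))\quad\mbox{subject to }\ \xi\in A_1
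\end{equation}
is the standard Stackelberg problem, without costs of change, in which the marginal cost
of the $i$th Follower is raised by $\beta_i$. For $z=(z_2,\dots,z_l)$ put
$X_1=T-\sum_{i\ge2}X_i(t,T,z_i)$, $X=(X_1,\dots,X_l)$ and $H(t,T,z)=f_1(t,X(t,T,z))$. Our
regularity assumption reads as follows.
\begin{enumerate}
\item[(R$_\beta$)] For each $t\in[0,1]$ problem \eqref{eq-P} has a unique solution, the
resulting profile $\bar x(t)$ lies in $\inn A$, and
$h(t):=\partial_T^2H(t,\bar T(t),-\beta)>0$, where $\bar T(t)=T(\bar x(t))$.
\end{enumerate}
Under (R$_\beta$) the {\em Stackelberg path} $\bar x$ is continuous and satisfies
$\partial_TH(t,\bar T(t),-\beta)=0$. It is thus $C^2$ by the implicit function theorem.
Along this path we define $r_i=-\partial_TX_i$ and $\lambda_i=\partial_{z_i}H$, that is,
\[
r_i=\frac{-\pi'-\bar x_i\pi''}{c_i''-\pi'},\quad
\lambda_i=\frac{\pi-c_1'}{c_i''-\pi'}\quad(i\ge2),\qquad r_1=-1-\sum_{i\ge2}r_i .
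\]
One has $r_i>0$ for $i\in I$ by (S4), and $r_1<0$ by \eqref{eq-Xi}. The equation
$\partial_TH=0$ says that $\pi-c_1'=\bar x_1\pi'/r_1>0$, and so $\lambda_i>0$. Finally, put
\begin{equation}\label{eq-d}
d_i(t)=-\dot{\bar x}_i(t)/r_i(t)\quad(i\in I),\qquad d(t)=\Big(\max_{i\in I}d_i(t)\Big)_+ .
\end{equation}
Thus $d(t)>0$ exactly when some inert Follower shrinks along the Stackelberg path.

\section{Myopic Leader: Rest and recurrent price wars}
In the evolution from \cite{OV} the production $x_1^k$ is a global solution of the MPEC
\begin{equation}\label{eq-MPEC}
\mbox{minimize }\ f_1(t_k,Z(t_k,x^{k-1},\xi))+\beta_1|\xi-x_1^{k-1}|
\quad\mbox{subject to }\ \xi\in A_1 .
\end{equation}
Such trajectories will be called {\em myopic}.

\subsection{Constant data}
If the data do not depend on $t$, then a Cournot-Nash equilibrium reached in the first
period remains an equilibrium in all later ones. A Leader may want to move once more (see
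Section 5). He never needs a third move, whatever the number of firms and the size of the
costs of change.

\begin{theorem}\label{Thm.1}
Let the data be independent of $t$ and let $x^0,x^1,\dots$ be a myopic trajectory along
which the Leader keeps his production whenever this is optimal in \eqref{eq-MPEC}. Then
$x^k=x^2$ for all $k\ge2$. If $x^2\ne x^1$, then some inert Follower cuts in period 1,
period 2 is peaceful, and $T^2<T^1$.
\end{theorem}

\begin{proof}
We omit $t$. Let $k\ge1$, $x^{k+1}\ne x^k$, $\xi=x_1^{k+1}$ and $y=Z(x^{k-1},\xi)$. Since
$x^k\in\mathcal S$, one has $Z(x^k,x_1^k)=x^k$. The rule for ties in period $k+1$, the
optimality in period $k$ and the triangle inequality give
\[
f_1(x^{k+1})+\beta_1|\xi-x_1^k|<f_1(x^k)\le f_1(y)+\beta_1|\xi-x_1^k| .
\]
The Leader produces $\xi>0$ both in $x^{k+1}$ and in $y$, and so $T^{k+1}<T(y)$. By
Lemma~\ref{Lem.1}, $\Xi(T^{k+1},x^{k-1})<\xi=\Xi(T^{k+1},x^k)$. Hence, for some $i\ge2$,
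\[
x_i^{k+1}=P_i(T^{k+1},x_i^k)<P_i(T^{k+1},x_i^{k-1})\le U_i(T^{k+1}).
\]
This Follower is inert, cuts in period $k$ and does not cut in period $k+1$. By
\eqref{eq-U}, $F_i(x^{k+1})<\beta_i\le F_i(x^k)$, and \eqref{eq-M} forces $T^{k+1}<T^k$. If
some $j\in I$ cut in period $k+1$, then \eqref{eq-U} would give
$F_j(x^{k+1})\ge\beta_j\ge F_j(x^k)$, contrary to the strict form of \eqref{eq-M}.

We have shown that $x^{k+1}\ne x^k$ implies that period $k$ is not peaceful, period $k+1$
is peaceful and $T^{k+1}<T^k$. This cannot happen both for $k=1$ and for $k=2$. Once two
consecutive profiles coincide, the rule for ties keeps the trajectory constant.
\end{proof}

\subsection{Drifting data}
Let now $\beta_i=\eps b_i$, $i=1,\dots,l$, with fixed $b_i\ge0$, so that
$I=\{i\ge2\,|\,b_i>0\}$. In this subsection the functions $\bar x,h,r_i,\lambda_i,d_i,d$
refer to the market without costs of change, i.e., to (R$_0$). Put
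\[
\alpha(t)=2\Big(\frac{1}{h(t)}\sum_{i\in I}b_i\lambda_i(t)\Big)^{1/2}.
\]

\begin{theorem}\label{Thm.2}
Assume {\rm (R$_0$)} and let $\eps\to0$, $\tau/\sqrt\eps\to0$. Then arbitrary myopic
trajectories have the following properties.
\begin{enumerate}
\item[(i)] $x^k=\bar x(t_k)+O(\sqrt\eps)$ for $k\ge1$. Eventually, each period $k\ge2$ is
either peaceful or a price war, and in the latter case
\[
T^k-T^{k-1}=\alpha(t_k)\sqrt\eps+o(\sqrt\eps),\qquad
x_i^k-x_i^{k-1}=-r_i(t_k)\alpha(t_k)\sqrt\eps+o(\sqrt\eps),\quad i=1,\dots,l.
\]
\item[(ii)] For every interval $J\subset[0,1]$,
\[
\sqrt\eps\;n(J)\ \to\ \int_J\frac{d(t)}{\alpha(t)}\,{\rm d}t .
\]
\item[(iii)] For $i=1,\dots,l$,
\[
\liminf\sum_{k\ge2}|x_i^k-x_i^{k-1}|\ \ge\
\int_0^1\big(|\dot{\bar x}_i+r_id|+|r_i|\,d\big)\,{\rm d}t .
\]
For $i\in I$ the sums converge to this integral, which exceeds the total variation of
$\bar x_i$ by $2\int_0^1r_i\,(d-(d_i)_+)\,{\rm d}t$.
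\end{enumerate}
\end{theorem}

\begin{proof}
{\em Step 1 (localization).} By Lemma \ref{Lem.1}, the objective in \eqref{eq-MPEC} differs
from $f_1(t_k,Z^0(t_k,\xi))$ by $O(\eps)$. Due to (R$_0$) and compactness, the latter
function grows at least quadratically away from its minimizer, uniformly in time. Hence
$x^k=\bar x(t_k)+O(\sqrt\eps)$ for $k\ge1$.

Fix $k\ge1$ and write $t=t_k$, $a=x^{k-1}$. For $T$ in a fixed small neighborhood of
$\bar T=\bar T(t)$ let $z_i(T)$ be the projection of $G_i(t,a_i,T)$ onto
$[-\beta_i,\beta_i]$. Then $P_i(t,T,a_i)=X_i(t,T,z_i(T))$ and $\Xi(t,T,a)\in A_1$. The Leader
can thus bring about each such $T$, and $T^k$ minimizes
\[
\Theta(T)=H(t,T,z(T))+\beta_1|\Xi(t,T,a)-a_1| .
\]
The last term is Lipschitzian in $T$ with modulus $O(\eps)$. For $T=\bar T+O(\sqrt\eps)$
Taylor's formula gives
\begin{equation}\label{eq-Taylor}
\Theta(T)=\mbox{const}+\frac h2(T-\bar T)^2+\sum_{i\in I}\lambda_iz_i(T)+O(\eps^{3/2}).
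\end{equation}
The sum lies between $-h\alpha^2\eps/4$ and $h\alpha^2\eps/4$, and these bounds correspond
to $z=-\beta$ and $z=\beta$. Put $e^k=\bar T(t_k)-T^k$. From $\Theta(T^k)\le\Theta(\bar T)$
and from the expansion of $X$ we obtain
\begin{equation}\label{eq-e}
|e^k|\le(\alpha(t_k)+o(1))\sqrt\eps,\qquad
x_i^k=\bar x_i(t_k)+r_i(t_k)e^k+O(\eps),\quad i=1,\dots,l .
\end{equation}

{\em Step 2 (war or peace).} Let $k\ge2$. For $i\in I$ one has
$|G_i(t_{k-1},a_i,T^{k-1})|\le\beta_i$, and $\partial_TG_i$ is positive and bounded away
from zero near the path. The equations $G_i(t,a_i,T)=\pm\beta_i$ have therefore locally
unique solutions $T_{i,\pm}=T^{k-1}+O(\eps+\tau)$. Put $T_-=\min_{I}T_{i,-}$,
$T_+=\max_{I}T_{i,+}$ and $m^k=\bar T(t_k)-T_-$. Then
\begin{equation}\label{eq-m}
T_+-T_-=o(\sqrt\eps),\qquad m^k=e^{k-1}+o(\sqrt\eps).
\end{equation}
If $T\le T_-$, then $z(T)=-\beta$ and no inert Follower cuts. If $T>T_+$, then
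$z(T)=\beta$ and all of them cut.

Suppose that $T^k>T_-$. Near the path the derivatives $\partial_{z_i}H$ are positive and
bounded away from zero. For an index with $T_{i,-}=T_-$ the number $z_i(T^k)+\beta_i$ is at
least a fixed positive multiple of $\min\{T^k-T_-,\eps\}$. Moreover,
$\partial_TH(t,\cdot,-\beta)=O(\sqrt\eps)$ on $[T_-,T^k]$. Hence, with some constants
$\kappa_1,\kappa_2>0$,
\[
0\ge\Theta(T^k)-\Theta(T_-)\ge\kappa_1\min\{T^k-T_-,\eps\}-\kappa_2\sqrt\eps\,(T^k-T_-).
\]
For small $\eps$ this forces $T^k-T_-\ge\kappa_1\sqrt\eps/\kappa_2$, and so $T^k>T_+$ by
\eqref{eq-m}. Thus either $T^k\le T_-$ and the period is peaceful, or $T^k>T_+$ and it is a
price war.

To the left of $T_-$ and to the right of $T_+$ the function $\Theta-H(t,\cdot,0)$ is
Lipschitzian with modulus $O(\eps)$. Since $h>0$, there is a constant $K$ such that, in
both these regions, $\Theta$ is strictly decreasing for $T<\bar T-K\eps$ and strictly
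increasing for $T>\bar T+K\eps$. Consequently,
\begin{equation}\label{eq-wp}
|e^k|\le K\eps\ \mbox{ in a war},\qquad
\max\{m^k,-K\eps\}\le e^k\le\max\{m^k,K\eps\}\ \mbox{ in peace}.
\end{equation}
In a war, the inequality $\Theta(T^k)\le\Theta(\min\{T_-,\bar T\})$ and \eqref{eq-Taylor}
give $(m^k)_+^2\ge\alpha^2\eps-O(\eps^{3/2})$. Together with \eqref{eq-e} and \eqref{eq-m}
this shows that $e^{k-1}=(\alpha(t_k)+o(1))\sqrt\eps$. Assertion (i) now follows from
\eqref{eq-e} and \eqref{eq-wp}.

{\em Step 3 (counting).} Put $\tilde e^k=\max\{e^k,K\eps\}$ and let $k\ge3$. In a war both
$e$ and $\tilde e$ decrease by $(\alpha(t_k)+o(1))\sqrt\eps$. In a peaceful period following
a war both change by $o(\sqrt\eps)$, due to \eqref{eq-m} and \eqref{eq-wp}. In the remaining
case periods $k-1$ and $k$ are peaceful. Then $G_i(t_{k-1},a_i,T^{k-1})=-\beta_i$ holds
exactly for all $i\in I$, and the implicit function theorem gives
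\[
T_{i,-}=T^{k-1}-\tau\big(\partial_tG_i/\partial_TG_i+o(1)\big)
=T^{k-1}+\tau\big(\dot{\bar T}(t_k)-d_i(t_k)+o(1)\big).
\]
Here the derivatives of $G_i$ are taken on the path, and we have differentiated the
identity $G_i(t,\bar x_i(t),\bar T(t))=0$. Thus
$m^k=e^{k-1}+\tau(\max_Id_i(t_k)+o(1))$, and by \eqref{eq-wp}
\[
e^k-e^{k-1}\ge\tau\big(\max_Id_i(t_k)-o(1)\big),\qquad
\tilde e^k-\tilde e^{k-1}\le\tau\big(d(t_k)+o(1)\big).
\]
Let $\sigma$ be the measure with mass $\alpha(t_k)\sqrt\eps$ at the time $t_k$ of each war.
The increments of $e$, as well as those of $\tilde e$, over all $t_k\in J$ add up to
$O(\sqrt\eps)$. Since $\min\alpha>0$ and $\tau=o(\sqrt\eps)$, we arrive at
\[
\int_J\max_Id_i\,{\rm d}t\le\liminf\sigma(J)\le\limsup\sigma(J)\le\int_Jd\,{\rm d}t .
\]
Applying the first inequality to finitely many components of $J\cap\{d>0\}$ and using
$\sigma\ge0$, we conclude that $\sigma(J)\to\int_Jd\,{\rm d}t$ for every interval $J$. As
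$\alpha$ is continuous, (ii) follows.

{\em Step 4 (total variation).} By (i) and Step 3, the sum of the increments of $x_i$ over
the wars in $J$ tends to $-\int_Jr_id\,{\rm d}t$, and the sum of their moduli tends to
$\int_J|r_i|d\,{\rm d}t$. The sum of all increments with $k\ge2$ and $t_k\in J$ tends to
$\int_J\dot{\bar x}_i\,{\rm d}t$. So the sum over the peaceful periods tends to
$\int_J(\dot{\bar x}_i+r_id)\,{\rm d}t$. Letting $J$ run through ever finer partitions of
$[0,1]$ we get the inequality in (iii). For $i\in I$ the peaceful increments are
nonnegative, and so the limit exists and equals $\int_0^1r_i(2d-d_i)\,{\rm d}t$. It remains
to subtract $\int_0^1r_i|d_i|\,{\rm d}t$.
\end{proof}

\begin{remark}
The limit in (ii) does not depend on $b_1$ and is invariant under increasing
reparametrizations of time, in accordance with the analogy drawn in \cite{OV}. However,
if $d\not\equiv0$, then for each small fixed $\eps$ the jumps persist as $\tau\to0$, although
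the data and the Stackelberg path are smooth. Note also that the proof uses (S4) only at
the points $\bar x(t)$. For Theorem \ref{Thm.2} it thus suffices, instead of (S4), that each
inert Follower holds less than half of the market along the path.
\end{remark}

\section{Optimal strategies of a far-sighted Leader}
One might suspect that the price wars are caused by the myopia of the Leader. Let therefore
$\beta_1,\dots,\beta_l$ be fixed, not necessarily small, let (R$_\beta$) hold, and let
$\bar x,h,r_i,d_i,d$ refer to (R$_\beta$). Put $g(t,x)=f_1(t,x)-f_1(t,\bar x(t))$ and
$g^k=g(t_k,x^k)$. A Leader who minimizes the sum of his costs over all periods solves the
problem
\begin{equation}\label{eq-OC}
\mbox{minimize }\ E=\sum_{k=1}^{1/\tau}\big(g^k+\beta_1|x_1^k-x_1^{k-1}|\big)
\quad\mbox{over all trajectories with }x^0=\bar x(0).
\end{equation}
Solutions exist by the continuity of $Z$. We show first that $\bar x(t)$ is the best profile
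he can hope for.

\begin{lemma}\label{Lem.2}
Let $x\in\mathcal S(t)$ and $g=g(t,x)$. Then $g\ge0$, and there is a constant $g_0>0$ such
that $g\ge g_0$ whenever $x_i=U_i(t,T(x))$ for some $i\in I$. Moreover, with
$w_i=(x_i-\bar x_i(t))/r_i(t)$, one has for $i,j\in I$ and $g\to0$
\[
x=\bar x(t)+O(g^{1/2}),\qquad w_i-w_j=O(g),\qquad \tfrac12h(t)w_i^2\le g+O(g^{3/2}).
\]
\end{lemma}

\begin{proof}
Put $T=T(x)$ and $y=Z(t,a^{\min},x_1)$. From $x_i\ge L_i(t,T)$ we get
$\Xi(t,T,a^{\min})\ge x_1$, so that $T\ge T(y)$ by Lemma \ref{Lem.1}. Hence
$f_1(t,x)\ge f_1(t,y)\ge f_1(t,\bar x(t))$. If $g=0$, then $T=T(y)$, whence $x=y=\bar x(t)$.
By compactness, $g\to0$ implies that $x-\bar x(t)\to0$. In this case $x=X(t,T,z)$ with
$z_i=F_i(t,x)\ge-\beta_i$ and $z\to-\beta$. In particular, $x_i<U_i(t,T)$ for $i\in I$ and
small $g$, which gives $g_0$. With $e=\bar T(t)-T$, $s=\sum_{i\ge2}(z_i+\beta_i)$ and some
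constant $\kappa>0$, the positivity of the $\lambda_i$ implies that
\[
g\ge\kappa s+\tfrac12he^2-O(|e|^3).
\]
Thus $s+e^2=O(g)$ and $x_i-\bar x_i=r_ie+O(s+e^2)=r_ie+O(g)$ for all $i$. The three
estimates follow.
\end{proof}

In a price war the profile has the form $Y(t,\xi):=Z(t,a^{\max},\xi)$. We assume that the
capacity of the Leader suffices to start a war from the Stackelberg path.
\begin{enumerate}
\item[(C)] $Y_i(t,\max A_1)<\bar x_i(t)$ for all $i\in I$ and $t\in[0,1]$.
\end{enumerate}

\begin{lemma}\label{Lem.3}
Under {\rm (C)} there is a continuous function $\xi_0<\max A_1$ such that the inequalities
$Y_i(t,\xi)\le\bar x_i(t)$, $i\in I$, hold exactly for $\xi\in[\xi_0(t),\max A_1]$. They are
strict for $\xi>\xi_0(t)$.
\end{lemma}

\begin{proof}
Let $\xi<\xi'$, so that $T(Y(t,\xi))<T(Y(t,\xi'))$ by Lemma \ref{Lem.1}. If
$Y_i(t,\xi)\le\bar x_i(t)\le Y_i(t,\xi')$, then \eqref{eq-U} gives
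$F_i(t,Y(t,\xi))\ge\beta_i\ge F_i(t,Y(t,\xi'))$, contrary to the strict form of
\eqref{eq-M}. This yields $\xi_0$ and the strictness. The function $\xi_0$ is lower
semicontinuous because the inequalities pass to limits, and upper semicontinuous because
the strict ones are stable.
\end{proof}

The cheapest war at time $t$, including the Leader's own costs of change, therefore costs
\begin{equation}\label{eq-C}
C(t)=\min_{\xi_0(t)\le\xi\le\max A_1}\big[g(t,Y(t,\xi))+2\beta_1|\xi-\bar x_1(t)|\big].
\end{equation}
The function $C$ is continuous and $C\ge g_0$.

\begin{theorem}\label{Thm.3}
Assume {\rm (R$_\beta$)} and {\rm (C)}, and put
\[
\nu(t)=\left(\frac{h(t)\,d(t)^2}{12\,C(t)}\right)^{1/3}.
\]
Then, as $\tau\to0$, arbitrary solutions of \eqref{eq-OC} satisfy
\[
\tau^{1/3}E\to\frac32\int_0^1C\nu\,{\rm d}t
\qquad\mbox{and}\qquad
\tau^{1/3}n(J)\to\int_J\nu\,{\rm d}t\quad\mbox{for every interval }J\subset[0,1].
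\]
Only $o(\tau^{-1/3})$ periods are neither peaceful nor price wars. Apart from periods of
total duration $O(\tau^{1/6})$, one has $x^k=\bar x(t_k)+O(\tau^{1/4})$.
\end{theorem}

\begin{proof}
{\em Step 1 (upper bound).} Fix a small $\eta>0$ and put $D=d+\eta$,
$\nu_\eta=(hD^2/(12C))^{1/3}$. We divide the horizon into cycles. A cycle which begins after
period $k$, at time $t=t_k$, consists of $q=\lceil\tau^{-2/3}/\nu_\eta(t)\rceil$ periods; the
last cycle is truncated. The construction will ensure that $x^k=\bar x(t)+O(\tau^{1/3})$.

In period $k+1$ the Leader produces a minimizer $\xi$ of the bracket in \eqref{eq-C} over
$[\xi_0(t)+\eta,\max A_1]$. The value of the bracket is then at most $C(t)+\omega(\eta)$,
where $\omega(\eta)\to0$ as $\eta\to0$. By Lemma \ref{Lem.3} and compactness, the numbers
$\bar x_i(t)-Y_i(t,\xi)$, $i\in I$, have a positive lower bound depending only on $\eta$.
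Hence $x^{k+1}=Y(t_{k+1},\xi)$ for small $\tau$. For $p=2,\dots,q$ put
\[
x^{k+p}=X\big(t_{k+p},\bar T(t_{k+p})-e_p,-\beta\big),\qquad
e_p=\tau D(t)(p-q/2)=O(\tau^{1/3}).
\]
For $i\in I$ one has $x_i^{k+p}>x_i^{k+p-1}$. For $p=2$ this follows from the above lower
bound, and for $p>2$ the difference equals $\tau r_i(t)(D(t)-d_i(t)+o(1))$. Since all
Followers produce $L_i$, these profiles are their responses, and we have a trajectory. A
complete cycle contributes to $E$ at most
\[
C(t)+\omega(\eta)+\frac{h(t)}2\,\tau^2D(t)^2\,\frac{q^3}{12}+o(1)
=\frac32C(t)+\omega(\eta)+o(1)
\]
and lasts $\tau^{1/3}(1+o(1))/\nu_\eta(t)$. The truncated one contributes $O(1)$. Summing and
letting first $\tau\to0$ and then $\eta\to0$, we get for the optimal values
\begin{equation}\label{eq-up}
\limsup\tau^{1/3}E\le\frac32\int_0^1C\nu\,{\rm d}t .
\end{equation}

{\em Step 2 (the cost of the wars).} From now on we consider solutions of \eqref{eq-OC}, so
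that $E=O(\tau^{-1/3})$. Call a period {\em good} if $g^k\le\tau^{1/2}$, and {\em bad}
otherwise. The bad periods have total duration at most $\tau^{1/2}E=O(\tau^{1/6})$. In view of
Lemma \ref{Lem.2}, this proves the last assertion of the theorem. By the same lemma, each
non-peaceful period has $g^k\ge g_0$ and is thus bad. Their number $M$ is $O(\tau^{-1/3})$.

A {\em link} is a pair $k<k'$ of good periods with no good period in between. It is
{\em plain} if all periods in between are peaceful, {\em full} if $x_i^{k'}<x_i^k$ for all
$i\in I$, and {\em partial} otherwise. There are at most $M$ links which are not plain. We
claim that each full link contains a period $m$, $k<m<k'$, with
\begin{equation}\label{eq-link}
g^m+\beta_1\sum_{p=k+1}^{k'}|x_1^p-x_1^{p-1}|\ \ge\ C(t_k)-o(1).
\end{equation}
Let $m$ maximize $T^p$ over $k<p<k'$. It suffices to take one full link for each $\tau$ and to
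argue along subsequences. So we may assume that $t_k,t_{k'}\to t$ and
$x^m\to y\in\mathcal S(t)$, while $x^k,x^{k'}\to\bar x(t)$. Given $i\in I$, let $p$ be the first
period in which $x_i$ attains its minimum over $\{k,\dots,k'\}$. Then $p>k$ and Follower $i$
cuts in period $p$, so that $p<k'$. We may assume that $x^p\to v$, and then
\[
F_i(t,v)\ge\beta_i,\qquad v_i\le\min\{y_i,\bar x_i(t)\},\qquad T(v)\le T(y).
\]
By \eqref{eq-M}, $F_i(t,y)\ge\beta_i$, with strict inequality if $y_i>v_i$. The first two
implications in \eqref{eq-U} now show that $y_i=U_i(t,T(y))$ and $y_i=v_i\le\bar x_i(t)$. Since
this holds for all $i\in I$, we have $y=Y(t,y_1)$ with $y_1\ge\xi_0(t)$. The lower limit of the
left-hand side of \eqref{eq-link} is at least $g(t,y)+2\beta_1|y_1-\bar x_1(t)|\ge C(t)$, as
claimed.

{\em Step 3 (the cost of peace).} Let $J$ be a closed interval and let $i\in I$ and $\delta$
satisfy $0<\delta<\min_Jd_i$. Denote by $w_j^k$ the quantities from Lemma \ref{Lem.2} at
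$(t_k,x^k)$. If $x_j^{k'}\ge x_j^k$ for a link and some $j\in I$, then differentiation of
$t\mapsto(x_j^k-\bar x_j(t))/r_j(t)$ gives
\[
w_j^{k'}-w_j^k\ge(t_{k'}-t_k)\big(d_j(t_k)-o(1)\big).
\]
For a plain link we may take $j=i$. For a partial link the inequality holds with some $j$, and
$w_i-w_j=O(\tau^{1/2})$ at both ends by Lemma \ref{Lem.2}. Hence each link in $J$ which is not
full satisfies
\begin{equation}\label{eq-w}
w_i^{k'}-w_i^k\ge\tau\delta-\rho_k,
\end{equation}
where $\rho_k=0$ for plain links and $0\le\rho_k=O(\tau^{1/2}+t_{k'}-t_k)$ for partial ones. A
partial link lasts at most twice as long as its bad periods. Therefore
$\sum_k\rho_k=O(M\tau^{1/2})+O(\tau^{1/6})=o(1)$.

Let $\phi_J=O(\tau^{-1/3})$ be the number of full links in $J$. They split the good periods in
$J$ into $\phi_J+1$ runs. If $|w_i^k|\le s$ for $q$ periods of one run, then summation of
\eqref{eq-w} from the first to the last of them shows that $(q-1)\tau\delta$ is at most $2s$
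plus the sum of the $\rho_k$ over this run. So the good periods in $J$ with $|w_i^k|>s$ have
total duration at least $|J|-o(1)-2s(\phi_J+1)/\delta$, where $o(1)$ does not depend on $s$.
We multiply the positive part of this bound by $2s$, integrate over $s>0$ and apply
Lemma \ref{Lem.2}. With sums over the good periods in $J$, we obtain
\begin{equation}\label{eq-peace}
\sum g^k\ \ge\ (1-o(1))\,\frac{\min_Jh}{2}\sum(w_i^k)^2\ \ge\
(1-o(1))\,\frac{\delta^2|J|^3\min_Jh}{24\,\tau\,(\phi_J+1)^2}.
\end{equation}

{\em Step 4 (passage to the limit).} Let $\phi\le M$ be the number of all full links and let
$\mu_\tau$ be the measure with mass $\tau^{1/3}$ at the initial time of each of them. Pass to a
subsequence along which $\mu_\tau$ converges weakly to a measure $\mu$ and
$\tau^{1/3}(M-\phi)\to\gamma\ge0$. Let $u$ be the density of the absolutely continuous part of
$\mu$. The sum $E$ contains three disjoint groups of terms: those in \eqref{eq-link}, the terms
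$g^k\ge g_0$ of at least $M-\phi$ further non-peaceful periods, and the terms $g^k$ of the good
periods.

To the last group we apply \eqref{eq-peace} on those intervals $J$ of a dyadic partition for
which $\max_{i\in I}\min_Jd_i>0$, with $\delta$ arbitrarily close to this number. (The common
endpoints contribute $O(\tau^{1/2})$.) Here $\limsup\tau^{1/3}(\phi_J+1)\le\mu(J)$, and
$\mu(J)/|J|\to u$ almost everywhere as the partition is refined. Fatou's lemma thus yields
\[
\liminf\tau^{1/3}E\ \ge\ g_0\gamma+\int_{[0,1]}C\,{\rm d}\mu
+\int_{\{d>0\}}\frac{h\,d^2}{24\,u^2}\,{\rm d}t .
\]
For $d>0$ the function $u\mapsto Cu+hd^2/(24u^2)$ has the unique minimizer $u=\nu$, with value
$\frac32C\nu$. Comparison with \eqref{eq-up} shows that $\tau^{1/3}E$ has the asserted limit,
$\gamma=0$ and $\mu=\nu\,{\rm d}t$. As the limits do not depend on the subsequence, the whole
family converges.

Each full link contains a non-peaceful period, and all but at most $M-\phi=o(\tau^{-1/3})$ of
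them contain exactly one. In this single period every inert Follower has to cut, so it is a
price war. At most $2(M-\phi)$ non-peaceful periods do not arise in this way. Since the links
last $o(1)$, the remaining assertions follow.
\end{proof}

\section{An academic example}
Let $l=3$, $\pi(t,T)=11-T$, $A_1=[1,11]$, $A_2=A_3=[0,5]$ and
\[
c_1=0,\qquad c_2=t\,x_2,\qquad c_3=(1-t)\,x_3,\qquad
(\beta_1,\beta_2,\beta_3)=(0,\eps,2\eps),\quad 0<\eps\le1/3 .
\]
Assumptions (S1)--(S4) are fulfilled. In terms of the price $p=11-T$, and as long as the
productions are interior,
\[
X_2=p-t+z_2,\qquad X_3=p-1+t+z_3,\qquad -H=p\,(12-3p-z_2-z_3).
\]
The profit of the Leader is thus $3p(4+\eps-p)$ for $z=-\beta$ and $3p(4-\eps-p)$ for $z=\beta$.
It remains strictly concave in $p\ge0$ when the bounds $x_i\ge0$ are taken into account, and
the bounds $x_i\le5$ are never attained by a response. Hence (R$_0$) and (R$_\beta$) hold, in
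both cases with $h=6$, $r_1=-3$, $r_2=r_3=1$ and $d=1$.

{\em Constant data.} Freeze $t=1/2$ and start from $x^0=a^{\max}$. In the first period the
Leader chooses $p=2-\eps/2$. By raising the price by $4\eps$ in the second period he would reach
$z=-\beta$ and gain $12\eps-27\eps^2>0$. So $x^2\ne x^1$, and the bound in Theorem \ref{Thm.1}
is attained.

{\em Myopic Leader.} Without costs of change one has $\bar x(t)=(6,\,2-t,\,1+t)$ and the price
is constantly equal to $2$. Here $\lambda_2=\lambda_3=2$ and $\alpha=2$. In the regime of
Theorem~\ref{Thm.2} the price falls about $1/(2\sqrt\eps)$ times, each time by about
$2\sqrt\eps$. The total variations of the productions are compared in Table \ref{tab1}. Firm 3,
whose costs only decrease, is forced to cut in every war.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & Firm 1 & Firm 2 & Firm 3\\
\hline
no costs of change & $0$ & $1$ & $1$\\
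$\eps\to0$, $\tau=o(\sqrt\eps)$ & at least $6$ & $1$ & $3$\\
\hline
\end{tabular}
\caption{Total change of production under a myopic Leader.}\label{tab1}
\end{table}

{\em Far-sighted Leader.} Along the path from (R$_\beta$) the price is $2+\eps/2$. Both
Followers cut only if it is lowered by more than $4\eps$, which the capacity of the Leader
permits. So (C) holds and
\[
C=3\big(2+\tfrac12\eps\big)^2-3\big(2-\tfrac72\eps\big)\big(2+\tfrac52\eps\big)
=12\eps+27\eps^2 .
\]
By Theorem \ref{Thm.3}, each optimal strategy contains $(1+o(1))(2C\tau)^{-1/3}$ price wars as
$\tau\to0$.

\section*{Conclusion}
In the considered market, the proportional costs of change of the Followers act on the Leader
as a fixed cost of making them shrink. Under constant data this causes at most one additional
move of a myopic Leader who stays put when indifferent. When an inert Follower shrinks along a
regular Stackelberg path, it causes recurrent price wars, whose number obeys a square-root law
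in the setting of Theorem \ref{Thm.2} and a cube-root law in that of Theorem \ref{Thm.3}. In
the latter case the market behaves most of the time as if the marginal cost of each Follower
were higher by $\beta_i$, regardless of the direction in which his production evolves.

The proofs rely on a single commodity, on strategic substitutes and on the myopia of the
Followers. We do not know what happens if the Followers anticipate the wars. With several
commodities, the fixed cost perceived by the Leader should depend on the direction in which
the Followers move, and the form of the resulting evolution is open as well.

\end{document}
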